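\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\dL}{\textsf{dL}}
\newcommand{\pairs}{\mathtt{pairs}}
\newcommand{\guard}{\mathtt{guard}}
\newcommand{\safe}{\mathtt{safe}}
\newcommand{\model}{\mathtt{model}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Exact Safety Envelopes for Single-Lane Control of Many
Cooperating Cars with Ordered Capabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Safety Envelopes for Single-Lane Control}
\institute{}
\maketitle

\begin{abstract}
This article extends the two-car safety theorem of Prebet, Teuber and Platzer to
any number of cooperating cars and proves its converse. The cars share one lane,
observe its state exactly, and may have an uncontrolled car ahead, behind, or on
both sides. Suppose that guaranteed braking power does not decrease towards the
front and guaranteed engine power does not increase. If the cars can execute timed
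acceleration profiles, then collisions can be avoided forever exactly when every
pair of cars passes a two-car test. This yields the most permissive safe control
envelope, even for speed-dependent power limits. For constant limits the tests are
explicit quadratic conditions, and we determine precisely which lanes admit this
reduction to pairs. We also show for constant limits that holding accelerations
between asynchronous decisions at most $T$ apart costs a margin of order $T^2$ per
gap. Three discrete actions of uncertain force cost a margin of order $T$. Both
orders are optimal.
\end{abstract}

\section{Introduction}
This paper determines when a lane of autonomous cars can be kept free of collisions,
and which actions a shield for their neural network (NN) controllers has to reject.
Its starting point is the ABZ'25 highway study of Prebet, Teuber and
Platzer~\cite{PTP}. Their main theorem, proved in differential dynamic logic (\dL),
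gives sufficient conditions under which one controlled car never collides with one
uncontrolled car, either ahead or behind. Further cars bring a new difficulty. A car
in the middle may have to accelerate away from its follower and then brake for its
predecessor, so no single action serves as a fallback.

\paragraph{Contributions.}
Our setting has $n$ jointly controlled cars with exact state information and at most
one uncontrolled car at each end. Roughly, the lane is \emph{graded} if brakes get no
weaker and engines no stronger towards the front (Definition~\ref{def:graded}). This
covers identical controlled cars and both scenarios of~\cite{PTP}. We prove:
\emph{i)}~On a graded lane whose cars can execute timed acceleration profiles,
$O(n^2)$ two-car tests are necessary and sufficient for collisions to be avoidable.
They give a safe, non-blocking and maximally permissive envelope
(Theorem~\ref{thm:main}), which contains that of~\cite{PTP}
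(Corollary~\ref{cor:ptp}).
\emph{ii)}~On graded lanes with constant power limits, the tests remain sufficient
for held accelerations with a margin $O(T^2)$ per gap, and for discrete actions of
uncertain force with a margin $O(T)$. Here $T$ bounds the reaction time. The margins
are independent of $n$ and have optimal order as $T\to0$ (Theorem~\ref{thm:margin}).
\emph{iii)}~For constant limits, and apart from a degenerate case, the tests are
exact only on graded lanes. On some other lanes every exact test must involve all
cars at once (Theorem~\ref{thm:limits}).

The proofs are given in full. Unlike those of~\cite{PTP}, they have not been
mechanised.

\paragraph{Related Work.}
Safe distances for two cars are classical~\cite{LGS} and have been formally
verified~\cite{RIA,SM}. Longer lanes are usually handled by treating each predecessor
as an adversary~\cite{LPN,RSS,TBJ}. That needs no coordination, but it excludes
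states from which cooperating cars can escape. Barkai et al.~\cite{BKVM} characterise
the safe set of one pair exactly and extend safety to a platoon that starts in
equilibrium. Sadraddini et al.~\cite{SSGB} compute inner approximations of the
maximal invariant set of a platoon with disturbances. CESAR~\cite{CESAR} describes
optimal envelopes by hybrid games and derives explicit ones from fallbacks with a
bounded number of switches. We use its notion of optimality.

The closest exact result for many cars is due to Colombo and Del Vecchio~\cite{CDV}.
Their least restrictive intersection supervisor handles identical cooperating vehicles
on a common path by constructing extremal trajectories recursively. Our contribution is
that the joint problem reduces to tests on pairs, also with unequal and uncontrolled
cars, together with the exact range of this reduction. Altch\'e et al.~\cite{AQF} use
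manoeuvres that accelerate and then brake, and note the overshoot caused by sampling.
Our lower bounds quantify that effect.

Our fallback adapts Ilmanen's lemma~\cite{Ilm}, which inserts a $C^{1,1}$ function
between a semiconvex and a semiconcave one. Obtaining that function as an envelope
follows~\cite{LL,Ber,FZ}. We prove the version needed here, which respects initial
states, speed limits, speed-dependent forces and the order of the cars.

\section{Background}\label{sec:background}
This section recalls the two-car result. The \dL{} formula
$\phi\rightarrow[\pi^*]\psi$ states that $\psi$ holds after any number of repetitions
of the program $\pi$ from a state satisfying $\phi$. The program $u:=*$ chooses $u$
freely, and $?\chi$ discards the runs that violate $\chi$. We write $z_+=\max(z,0)$
and give all braking rates as positive numbers.

In~\cite{PTP}, an ego car $e$ and another car $o$ have length $L$, speeds in $[0,V]$
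and accelerations in $[-B,A]$. The ego car can count on a braking rate $b\le B$ and an
acceleration $a\le A$. It decides at time $0$ and then at intervals of at most $T$.
It holds the chosen acceleration $\alpha$ until the next decision, or until its speed
saturates at $0$ or $V$. The stopping positions are
\[
S_e=x_e+\frac{v_e^2}{2b},\qquad S_o=x_o+\frac{v_o^2}{2B}.
\]
When the ego car is behind, it may always choose $\alpha\in[-B,-b]$. It may choose
$\alpha>-b$ only if $S(\alpha)+L<S_o$. Here $S(\alpha)$ is the value of $S_e$ after
holding $\alpha$ for time $T$, computed without the speed limit $V$. Theorem~1
of~\cite{PTP} states that, for this control cycle,
\begin{equation}\label{eq:ptp}
x_e+L\le x_o\ \land\ S_e+L<S_o\ \rightarrow\ [\mathtt{cycle}^*]\ x_e+L\le x_o .
\end{equation}
It also states the mirror image of \eqref{eq:ptp} under $x\mapsto Vt-x$. This
reflection reverses the order of the cars and exchanges braking with accelerating.

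\paragraph{Example.}
Take three identical controlled cars with speeds $v+w$, $v$, $v-w$ from rear to front,
where $w>0$. Two neighbours can avoid each other within a free distance
$d=w^2/(2(a+b))$. The outer two need a total free distance of $4d$. With both gaps
equal to $d$, all neighbours pass their tests and a collision is still certain. An
exact condition must therefore look beyond neighbours.

\section{An Exact Envelope for a Lane of Cars}
We describe the system (Section~\ref{sec:system}), its control loop
(Section~\ref{sec:loop}) and the envelope (Section~\ref{sec:ctrl}). We then prove that
the envelope is safe and cannot be enlarged (Section~\ref{sec:proofs}).

\subsection{A Lane of Cooperating Cars}\label{sec:system}
The controlled cars are numbered $1,\dots,n$ from rear to front. There may also be an
uncontrolled \emph{tail} $0$ and an uncontrolled \emph{leader} $n+1$. We assume
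$n\ge1$ and at least two cars in total. From now on $x_k$ is the position of car $k$
minus $kL$, so absence of collision reads
\[
\safe\ \equiv\ \bigwedge_{i<j}x_i\le x_j .
\]
A state consists of all positions $x_k$ and speeds $v_k$.

A \emph{trajectory} is a $C^1$ function $x$ with Lipschitz derivative such that
$0\le x'\le V$ and $-B\le x''\le A$. Bounds on second derivatives are meant almost
everywhere. The leader may follow any trajectory with $x'\ge U$, and the tail any with
$x'\le W$, for constants $0\le U<V$ and $0<W\le V$. The cars of~\cite{PTP} have $U=0$
and $W=V$.

Each controlled car has Lipschitz \emph{power limits} $a_k:[0,V]\to(0,A]$ and
$b_k:[0,V]\to(0,B]$. A trajectory is \emph{guaranteed} for car $k$ if
\[
-b_k(x')\le x''\le a_k(x').
\]
In this section a car can follow any of its guaranteed trajectories. Stronger forces
may be available in some cycles, but the environment can withhold them. We speak of
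\emph{constant limits} if no $a_k$ or $b_k$ depends on speed.

\begin{definition}[Graded lane]\label{def:graded}
A car is \emph{inner} if there are cars both behind it and ahead of it. The lane is
\emph{graded} if every inner car $k$ satisfies, at all speeds, $b_i\le b_k$ for all
controlled $i<k$ and $a_j\le a_k$ for all controlled $j>k$.
\end{definition}

\subsection{Structure of the Model}\label{sec:loop}
A \emph{command} $u$ assigns to each controlled car the trajectory on $[0,T]$ that it
will follow from its current state. A held acceleration is a special case. Borrowing
\dL{} notation, the model is
\[
\model\ \equiv\ \bigl(\underbrace{u:=*;\ ?\guard(u)}_{\text{control}};\
\mathtt{plant}\bigr)^* .
\]
In $\mathtt{plant}$ the environment chooses a duration $\tau\in[0,T]$ and trajectories
for the uncontrolled cars. All cars then move for time $\tau$, during which nothing is
observed. A cycle can end at any moment, so a postcondition of $\model$ holds at all
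times.

\subsection{Modelling the Control Envelope}\label{sec:ctrl}
Each state determines the following \emph{extreme curves} on $[0,\infty)$, all starting
with the current position and speed of their car. For a controlled car, $r_k$ brakes
at rate $b_k$ until it stops, and $f_k$ accelerates at rate $a_k$ until it reaches $V$.
For the tail, $r_0$ accelerates at rate $A$ until it reaches $W$. For the leader,
$f_{n+1}$ brakes at rate $B$ until it reaches $U$. Each curve then keeps its speed.
Thus $r$ is used for the rear car of a pair and $f$ for the front car. Define
\[
\pairs\ \equiv\ \bigwedge_{i<j}\ \forall t\ge0\ \ r_i(t)\le f_j(t).
\]
The formula $\guard(u)$ says that $\pairs$ holds at every time $\tau\in[0,T]$ when the
controlled cars follow $u$ and the uncontrolled cars follow their extreme curves. Like
$\pairs$, it is a conjunction of conditions on two cars each.

By the comparison principle for scalar differential equations, every guaranteed
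trajectory $x$ from the state of car $k$ satisfies
\begin{equation}\label{eq:compare}
r_k'\le x'\le f_k',\qquad\text{hence}\qquad r_k\le x\le f_k .
\end{equation}
Likewise, the leader's position and speed are at least those of $f_{n+1}$, and the
tail's are at most those of $r_0$.

\begin{lemma}[Explicit tests]\label{lem:explicit}
For constant limits and controlled cars $i,j$, the conjuncts of $\pairs$ are
\begin{align}
x_j-x_i&\ge\frac{(v_i-v_j)_+^2}{2(b_i+a_j)}\qquad(i<j),\label{eq:cc}\\
x_{n+1}-x_i&\ge\Bigl(\frac{(v_i-U)_+^2}{2b_i}-\frac{(v_{n+1}-U)^2}{2B}\Bigr)_+,
\label{eq:cl}\\
x_j-x_0&\ge\Bigl(\frac{(W-v_j)_+^2}{2a_j}-\frac{(W-v_0)^2}{2A}\Bigr)_+,\label{eq:tc}\\
x_{n+1}-x_0&\ge0\ \land\ W\le U.\label{eq:tl}
\end{align}
Conditions that mention an absent car are omitted.
\end{lemma}
\begin{proof}
In \eqref{eq:cc}, a positive closing speed decreases at rate $b_i+a_j$ and reaches zero
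no later than either speed saturates. Afterwards the gap does not shrink.

For \eqref{eq:cl}, put $t_i=(v_i-U)_+/b_i$ and $t_o=(v_{n+1}-U)/B$. The bracket equals
$(b_it_i^2-Bt_o^2)/2$, and the gap $f_{n+1}-r_i$ does not shrink after $t_i$. If
$t_i\le t_o$, it does not shrink before $t_i$ either, since $b_i(t_i-t)\le B(t_o-t)$.
The bracket is then nonpositive. If $t_i>t_o$, the derivative of the gap is convex on
$[0,t_i]$, vanishes at $t_i$ and is negative just before. So the gap is least at $0$ or
at $t_i$, where it equals $x_{n+1}-x_i$ minus the bracket.

Reflection gives \eqref{eq:tc}. Finally, $f_{n+1}-r_0$ is nondecreasing if $W\le U$ and
tends to $-\infty$ otherwise.\qed
\end{proof}

\subsection{Safety and Optimality Proofs}\label{sec:proofs}
\begin{theorem}[Exact envelope]\label{thm:main}
On every graded lane of Section~\ref{sec:system} the following hold.
\begin{enumerate}
\item[(a)] The formula $\pairs\rightarrow[\model]\,(\pairs\land\safe)$ is valid.
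\item[(b)] Whenever $\pairs$ holds, some command made of guaranteed trajectories
satisfies $\guard$.
\item[(c)] If $\pairs$ fails, or a command violating $\guard$ is issued, then the
environment can force a collision against every controller.
\end{enumerate}
\end{theorem}

The main work is in (b). An \emph{escape plan} for a state is a family of trajectories
$y_k$ on $[0,\infty)$ starting in that state, with $y_i\le y_j$ for $i<j$. The controlled
cars must follow guaranteed trajectories and the uncontrolled cars their extreme curves.
By \eqref{eq:compare}, a state with an escape plan satisfies $\pairs$. For the converse,
we let each inner car stay as far back as the cars behind it allow.

\begin{lemma}[Insertion]\label{lem:insert}
Let $\pairs$ hold on a graded lane, let $k$ be inner, and put $p=\max_{i\le k}r_i$. Car
$k$ has a guaranteed trajectory $y\ge p$ from its current state such that $y\le z$ for
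every trajectory $z\ge p$ with $z''\le a_k(z')$. For constant limits, $y$ consists of
$O(k^2)$ pieces of constant acceleration.
\end{lemma}
\begin{proof}
Since $r_k\le p\le f_k$, we have $p(0)=x_k$, and $p$ has right derivative $v_k$ at $0$.
Extend $p$ by $p(t)=x_k+v_kt$ for $t<0$. On all of $\R$, the function $p$ is then
nondecreasing and $V$-Lipschitz, and $p+Bt^2/2$ is convex.

\emph{Construction.}
Extend $a_k$ continuously by constants outside $[0,V]$. Let $\Phi$ solve
$\Phi''=a_k(\Phi')$ on $\R$ with $\Phi(0)=\Phi'(0)=0$. Then $\Phi'$ is an increasing
bijection of $\R$. Define $\theta$ by $\Phi'(\theta)=V$. An \emph{arc} is a function
$t\mapsto\Phi(t-s)+h$. The difference of two arcs is monotone.

For fixed $s$, the function $p(t)-\Phi(t-s)$ strictly increases for $t<s$ and strictly
decreases for $t>s+\theta$. Its maximisers therefore form a nonempty set
$M(s)\subseteq[s,s+\theta]$. By continuity, $M$ has a closed graph. Let $\varphi_s$ be
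the arc with shift $s$ that lies above $p$ and touches it on $M(s)$. Put
\[
y=\inf_{s\in\R}\varphi_s\ \ge\ p .
\]
The function $y-At^2/2$ is a finite infimum of concave functions. It is thus concave, and
$y$ is continuous.

\emph{Structure.}
Fix $t$. The set of $s$ for which $M(s)$ meets $(-\infty,t]$ is closed and nonempty. So is
the set of $s$ for which $M(s)$ meets $[t,\infty)$. The two sets cover $\R$, so they
intersect. Hence $t_1\le t\le t_2$ for some $s$ and some $t_1,t_2\in M(s)$. Every other
$\varphi_{s'}$ is at least $\varphi_s$ at $t_1$ and $t_2$, and by monotonicity of the
difference also between them. So $y=\varphi_s$ on $[t_1,t_2]$.

Call $t$ a \emph{contact} if $y(t)=p(t)$, and call a maximal open interval without contacts
a \emph{bridge}. We have shown that the infimum is always attained, that bridges are
bounded, and that $y$ is an arc on the closure of each bridge. The arc with value $x_k$ and
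slope $v_k$ at $0$ lies above $f_k\ge p$ for $t\ge0$, and above its tangent for $t<0$.
Therefore $0$ is a contact.

\emph{Regularity.}
At a contact, convexity of $p+Bt^2/2$ gives a parabola touching $p$ from below, while an arc
touches $y\ge p$ from above. So $p$ and $y$ are differentiable there with a common
derivative in $[0,V]$. In particular $y'(0)=v_k$. On a bridge, $y'$ increases between its
values at two contacts. Hence $y$ is differentiable everywhere and $0\le y'\le V$.

The function $y'+Bt$ is nondecreasing on the set of contacts and on the closure of each
bridge, hence on $\R$. Since $y'-At$ is nonincreasing, $y'$ is Lipschitz.

On bridges we have $y''=a_k(y')$. At a contact $t>0$ there are $i\le k$ and $s$ with
$r_i\le y\le\varphi_s$ and equality at $t$. Outside a null set all these functions are
twice differentiable, and then
\[
-b_k(y'(t))\le r_i''(t)\le y''(t)\le\varphi_s''(t)=a_k(y'(t)).
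\]
The first inequality uses $r_i'(t)=y'(t)$ and $b_i\le b_k$, or $r_0''\ge0$ if $i=0$. So
$y$ is guaranteed.

\emph{Minimality.}
Suppose that $y>z$ at some time. That time lies in a bridge $(t_1,t_2)$ with $t_1\ge0$, and
$y\le z$ at both ends. So $y-z$ has a positive maximum at some $t^*\in(t_1,t_2)$, where
$y'=z'$. Comparison gives $z'\le y'$ on $[t^*,t_2]$. Then $y(t_2)>z(t_2)$, a contradiction.

\emph{Size.}
For constant limits, each $r_i$ has at most two quadratic pieces, so $p$ has $O(k^2)$. Two
quadratics that are tangent at two points coincide. Hence every bridge contains a breakpoint
of $p$, and $y$ also has $O(k^2)$ pieces.\qed
\end{proof}

\begin{lemma}[Escape plan]\label{lem:plan}
On a graded lane, every state satisfying $\pairs$ has an escape plan.
\end{lemma}
\begin{proof}
The rearmost car follows its curve $r$, the frontmost car its curve $f$, and each inner car
the trajectory of Lemma~\ref{lem:insert}. Consider cars $k$ and $k+1$. We have
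$y_{k+1}\ge\max_{i\le k}r_i$, by Lemma~\ref{lem:insert} if $k+1$ is inner and by $\pairs$
otherwise. If $k$ is rearmost, this says $y_k\le y_{k+1}$. If $k$ is inner, then
$y_{k+1}''\le a_k(y_{k+1}')$, because either $a_{k+1}\le a_k$ or $y_{k+1}=f_{n+1}$ is
concave. Minimality now gives $y_k\le y_{k+1}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(a) After a cycle of duration $\tau$, the controlled cars are in the states that $\guard$
tested for $\tau$. The leader is at least as far ahead and at least as fast as in that test,
which can only raise its new curve $f_{n+1}$. Symmetrically, the new curve $r_0$ can only be
lower. So $\pairs$ is a loop invariant. Its instance $t=0$ is $\safe$.

(b) Use the restriction of an escape plan to $[0,T]$. For every $\tau$, the remainder of the
plan is an escape plan for the state at time $\tau$. That state therefore satisfies $\pairs$.

(c) Suppose that $r_i(t)>f_j(t)$ with $i<j$. The environment withholds all stronger forces
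and keeps the uncontrolled cars on their extreme curves. By \eqref{eq:compare},
$x_i(t)\ge r_i(t)>f_j(t)\ge x_j(t)$. If a command violates $\guard$ at time $\tau$, the
environment follows the extreme curves and ends the cycle at $\tau$. Then $\pairs$ fails and
the previous argument applies.\qed
\end{proof}

\begin{corollary}\label{cor:ptp}
Formula~\eqref{eq:ptp} and its mirror image hold with $\le$ in place of $<$, and no
controller is safe from any further initial state. In these states, every action of the
envelope of~\cite{PTP} satisfies $\guard$.
\end{corollary}
\begin{proof}
Take $n=1$, constant limits and a leader with $U=0$. There is no inner car, so the lane is
graded. In the notation of Section~\ref{sec:background}, \eqref{eq:cl} reads
$x_e+L\le x_o\land S_e+L\le S_o$.

Along the leader's extreme curve $S_o$ is constant, while $S_e'=v_e(1+x_e''/b)$. If
$\alpha\le-b$, then $S_e$ does not increase. If $\alpha>-b$, then $S_e$ does not decrease and
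is at most $S(\alpha)$ at time $T$. So every allowed action preserves the second conjunct on
$[0,T]$. Whenever the second conjunct holds and the first fails, we have $v_e<v_o$, so the gap
is growing. The first conjunct can therefore never become false. Thus $\guard$ holds, and
Theorem~\ref{thm:main} applies. Reflection gives the other case.\qed
\end{proof}

The inclusion is strict. With the constants $V=40$, $T=1$, $A=B=5$, $b=3$ of~\cite{PTP},
consider full acceleration at speed $39$. Then $S(5)=x_e+41.5+44^2/6$, whereas $\guard$ uses
the stopping position $x_e+39.9+40^2/6$, which is $57.6$\,m shorter.

\section{Safeguarding Controllers with Simpler Actuators}
An escape plan may change acceleration within a control cycle. The cars of~\cite{PTP} cannot
do this, and their NNs choose among only three actions. We now measure what these
restrictions cost. Throughout this section the limits are constant.

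Each controlled car decides at time $0$ and then at intervals of at most $T$. The environment
chooses these times separately for each car, without announcing them, and they do not
accumulate. We consider two kinds of actuator, both saturating at speeds $0$ and $V$.
\begin{itemize}
\item With \emph{held} actuators, car $k$ picks an acceleration in $[-b_k,a_k]$ and keeps it
until its next decision.
\item With \emph{discrete} actuators, it picks brake, idle or accelerate. The environment
supplies a possibly time-varying acceleration in $[-B,-b_k]$, $\{0\}$ or $[a_k,A]$,
respectively.
\end{itemize}

\subsection{Tracking an Escape Plan}
A plan may use all the guaranteed force, which leaves none in reserve for corrections. The next
two lemmas show that errors nevertheless stay bounded. In both, $y$ is a known guaranteed
trajectory of a car with limits $a,b$. The car starts with the position and speed of $y$, and
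$x$ and $v=x'$ describe its actual motion.

\begin{lemma}\label{lem:held}
With held actuators, the car can ensure $|x-y|\le8(a+b)T^2$ forever.
\end{lemma}
\begin{proof}
Put $\lambda=3T/2$ and $q(t)=y'(t+2\lambda)$. Define $g$ by
\begin{equation}\label{eq:g}
x(t)+\lambda v(t)+\lambda g(t)=y(t+2\lambda)+\kappa ,
\end{equation}
with the constant $\kappa$ chosen so that $g(0)=(v(0)+q(0))/2$. Let $\alpha=(g-v)/\lambda$ and
$\beta=(q-g)/\lambda$. At each decision the car picks the current value of $\alpha$.

We claim that $v,g\in[0,V]$ and $\alpha,\beta\in[-b,a]$ at all times. This holds initially,
where $\alpha=\beta$ is the mean of $y''$ on $[0,2\lambda]$. Suppose it holds at a decision time
$t$, and write $v,g,\alpha,\beta$ for the values at $t$. Let $t+\tau$ be no later than the next
decision, and put $\sigma=\tau/\lambda\le2/3$. Substituting the held acceleration into
\eqref{eq:g} gives
\begin{align*}
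v(t+\tau)&=(1-\sigma)v+\sigma g,\\
g(t+\tau)&=\bigl(1-\sigma-\tfrac{\sigma^2}2\bigr)g+\tfrac{\sigma^2}2v
 +\lambda^{-1}\!\int_0^\tau q(t+s)\,ds,\\
\alpha(t+\tau)&=\bigl(1-\sigma-\tfrac{\sigma^2}2\bigr)\alpha+\sigma\beta
 +\lambda^{-2}\!\int_0^\tau(\tau-s)\,q'(t+s)\,ds,\\
\beta(t+\tau)&=(1-\sigma)\beta+\tfrac{\sigma^2}2\alpha
 +\lambda^{-2}\!\int_0^\tau(\lambda-\tau+s)\,q'(t+s)\,ds.
\end{align*}
We have $1-\sigma-\sigma^2/2\ge1/9$, so in each line the weights are nonnegative and sum to one.
As $q\in[0,V]$ and $q'\in[-b,a]$, the claim follows. In particular every choice is admissible,
and saturation never alters it.

Let $\gamma(t)=(2\lambda^2)^{-1}\int_0^{2\lambda}s\,y''(t+s)\,ds\in[-b,a]$. Integration by parts
gives $y(t+2\lambda)-y(t)=2\lambda q-2\lambda^2\gamma$. With \eqref{eq:g} we obtain
$x-y=\kappa+\lambda^2(\alpha+2\beta-2\gamma)$. Since $x(0)=y(0)$,
\[
x-y=\lambda^2\bigl[(\alpha-\alpha(0))+2(\beta-\gamma)-2(\beta(0)-\gamma(0))\bigr].
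\]
The number $\beta(0)-\gamma(0)$ is the integral of $y''$ against $(\lambda-s)/(2\lambda^2)$ on
$[0,2\lambda]$. This weight has integral zero, and its positive part has integral $1/4$. So
$|\beta(0)-\gamma(0)|\le(a+b)/4$, and
$|x-y|\le\frac72\lambda^2(a+b)\le8(a+b)T^2$.\qed
\end{proof}

\begin{lemma}\label{lem:discrete}
With discrete actuators, the car can ensure $|x-y|\le2\rho\,(T+V/\min(a,b))$ forever, where
$\rho=(A+B)T$.
\end{lemma}
\begin{proof}
Let $e=x-y$. At a decision with $e>0$, accelerate if $e'<-\rho$ and brake otherwise. At a decision
with $e\le0$, brake if $e'>\rho$ and accelerate otherwise.

Within one cycle $e'$ changes by at most $\rho$. Braking never increases $(e')_+$, because $e'>0$
implies $v>0$ and thus $x''\le-b\le y''$. Accelerating cycles begin with $e'\le\rho$. Hence
$e'\le2\rho$ always.

Suppose $e(t)>0$, and let $t_0<t$ be the last zero of $e$ before $t$. The first decision after
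$t_0$ comes at some $t_1\le t_0+T$, and $e\le2\rho T$ on $[t_0,t_1]$. If $t>t_1$, all decisions in
$[t_1,t]$ see $e>0$. Accelerating cycles in this interval therefore have $e'<0$ throughout, so
$(e')_+$ is nonincreasing on $[t_1,t]$. It is positive only on an initial interval during which the
car brakes at positive speed. That interval has length at most $V/b$, so $e(t)\le2\rho(T+V/b)$. The
symmetric argument gives $e\ge-2\rho(T+V/a)$.\qed
\end{proof}

\subsection{Margins of Optimal Order}
Let $\pairs_\delta$ and $\guard_\delta$ be the conditions of Section~\ref{sec:ctrl} for car length
$L+\delta$. In our coordinates, $\pairs_\delta$ requires $r_i+(j-i)\delta\le f_j$ for all $i<j$. A
margin $\delta$ \emph{suffices} if collisions can be avoided forever from every state satisfying
$\pairs_\delta$. The condition $\pairs$ remains necessary for both kinds of actuator, by the proof of
Theorem~\ref{thm:main}(c).

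\begin{theorem}[Cost of simpler actuators]\label{thm:margin}
Consider a graded lane with constant limits, and let $m=\min_k\min(a_k,b_k)$.
\begin{enumerate}
\item[(a)] The margin $16(A+B)T^2$ suffices for held actuators. The margin $4(A+B)T(T+V/m)$ suffices
for discrete actuators.
\item[(b)] Let the lane consist of two controlled cars with equal limits $a,b$ and a leader with
$U=0$. For all sufficiently small $T$, the margin $(a+b)T^2/17$ does not suffice for held actuators,
and $VT/25$ does not suffice for discrete ones.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:plan} for length $L+\delta$ gives a plan with $y_k+\delta\le y_{k+1}$. By
Lemma~\ref{lem:held} or~\ref{lem:discrete}, each controlled car can stay within $\delta/2$ of its
part of the plan. The uncontrolled cars can only deviate away from the others.

(b) Let $\delta$ be the margin in question and $c=a+b$. Put $w=cT/2$ for held and $w=bT/2$ for
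discrete actuators. Start from
\[
v_1=\tfrac V2,\quad v_2=\tfrac V2-w,\quad v_3=0,\quad
x_2=x_1+\delta+\tfrac{w^2}{2c},\quad x_3=r_1(\infty)+2\delta .
\]
By Lemma~\ref{lem:explicit} this state satisfies $\pairs_\delta$. The pairs $(1,2)$ and $(1,3)$ are
tight, and $(2,3)$ follows from $v_2^2+w^2\le v_1^2$. The environment keeps the leader at rest,
supplies only the guaranteed forces, and schedules decisions at the multiples of $T$.

Suppose no collision occurs. Then $d(t)=x_2(t)-r_1(t)$ is always nonnegative. If $r_1'(s)\ge V/5$ and
$d'(s)>0$ at some time $s$, car 2 cannot stop before
\[
r_1(s)+\frac{(r_1'(s)+d'(s))^2}{2b}\ \ge\ r_1(\infty)+\frac{V d'(s)}{5b}.
\]
So at every such time
\begin{equation}\label{eq:overshoot}
d'(s)\le10\,b\,\delta/V .
\end{equation}

For held actuators, let $\alpha$ be the first choice of car 2 and put $\mu=\alpha+b$. For small $T$ we
have $d(t)=\delta+cT^2/8-cTt/2+\mu t^2/2$ on $[0,T]$. From $d(3T/4)\ge0$ and $\delta<cT^2/16$ we get
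$\mu>2c/3$. Then $d'(T)>cT/6$, which contradicts \eqref{eq:overshoot} for small $T$.

For discrete actuators, let $D=V/(4b)$. If car 2 brakes in all cycles that start before $D$, then
$d(D)=VT/25+w^2/(2c)-VT/8$, which is negative for small $T$. Otherwise let $s<D+T$ be the end of its
first cycle without braking. Then $d'(s)\ge-w+bT=bT/2$, and $r_1'(s)\ge V/5$ for small $T$. But
\eqref{eq:overshoot} demands $d'(s)\le2bT/5$.\qed
\end{proof}

\paragraph{Shielding.}
Part (a) gives a shield for arbitrary NNs through the familiar switch to a verified
fallback~\cite{Sha,MP}. Start in a state satisfying $\pairs_\delta$. At common times at most $T$ apart,
test the proposed actions with $\guard_\delta$, for all forces they may produce. Accepted proposals
maintain $\pairs_\delta$. On a rejection, compute an escape plan, unless one is already being tracked,
and track it until a later proposal is accepted. Each tracking phase begins in $\pairs_\delta$, so no
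collision occurs.

\section{Limits of Pairwise Tests}
We return to the actuators of Section~\ref{sec:system} and ask whether grading is needed. On any lane,
collisions are avoidable exactly when an escape plan exists. Indeed, following a plan is safe, and a
collision-free response to the environment in the proof of Theorem~\ref{thm:main}(c) is a plan. If both
uncontrolled cars are present and $W>U$, no state has a plan or satisfies $\pairs$. We exclude this
degenerate case.

\begin{theorem}[Necessity of grading]\label{thm:limits}
Assume constant limits, and $W\le U$ if both uncontrolled cars are present.
\begin{enumerate}
\item[(a)] The formula $\pairs$ characterises the states with an escape plan if and only if the lane is
graded.
\item[(b)] Let $n\ge2$, $a_1=\dots=a_n$ and $b_1>\dots>b_n$, with no tail and a leader with $U=0$. The
existence of an escape plan is not equivalent to any conjunction of conditions that each ignore at least
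one of the $n+1$ cars.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the following consequence of \eqref{eq:compare}. If a guaranteed trajectory of car $k$ satisfies
$x(s)\ge f_k(s)$, then $x=f_k$ on $[0,s]$.

(a) Lemma~\ref{lem:plan} handles graded lanes. Otherwise we may assume, after reflection, that some inner
car has weaker brakes than a controlled car behind it. Then $b_{k-1}>b_k$ for some inner car $k\ge2$.

Give car $k-1$ speed $V$ and car $k$ speed $V-(a_k+b_{k-1})\varepsilon$, for a small $\varepsilon>0$.
Place them so that \eqref{eq:cc} is tight. Then $f_k$ touches $r_{k-1}$ at time $\varepsilon$. Give car
$k+1$ its lowest permitted speed, which is less than $V$. Place it as far back as
$f_{k+1}\ge p:=\max(r_{k-1},r_k)$ allows. As $p$ is eventually constant, equality holds at some time
$t^*$. For small $\varepsilon$, the function $p-f_{k+1}$ strictly increases on $[0,2\varepsilon]$, so
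$t^*>\varepsilon$. Place the remaining cars far from these three and from each other. By
Lemma~\ref{lem:explicit}, $\pairs$ holds.

An escape plan would have $y_k(\varepsilon)\ge r_{k-1}(\varepsilon)=f_k(\varepsilon)$, hence $y_k=f_k$ on
$[0,\varepsilon]$. At time $\varepsilon$, car $k$ is then strictly ahead of $r_k$. It also has the position
and positive speed of $r_{k-1}$, but weaker brakes. Therefore
$y_k(t^*)>p(t^*)=f_{k+1}(t^*)\ge y_{k+1}(t^*)$, a contradiction.

(b) We construct a state without an escape plan such that, for each car, changing only that car's state
creates one. This proves the claim: a conjunct that rejects the state would still reject it after the
ignored car is changed.

\emph{The state.}
Put $t_k=(k-1)\varepsilon$, and let $h_1$ brake at rate $b_1$ from speed $V/2$. For $k\ge2$ and
$s\in[t_k,t_k+\varepsilon/2]$, let $h_k^s$ be the curve that accelerates at rate $a_k$ on $[0,s]$, has the
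position and speed of $h_{k-1}$ at time $s$, and then brakes at rate $b_k$ to a stop. Put
$h_k=h_k^{t_k}$. For small $\varepsilon$, all speeds on $[0,n\varepsilon]$ lie in $(0,V)$.

The difference $h_k^s-h_{k-1}$ has a double zero at $s$. It is convex on $[0,s]$ and strictly convex just
before $s$. After $s$ it is nondecreasing, and at first strictly increasing. Thus
\begin{equation}\label{eq:touch}
h_k^s\ge h_{k-1},\quad\text{with equality only at time }s .
\end{equation}
Start each car $k\le n$ on $h_k$, and put the leader at rest at $h_n(\infty)-\eta$, for a small $\eta>0$
chosen below.

Any escape plan has $y_1\ge h_1$. If $y_{k-1}\ge h_{k-1}$, then $y_k(t_k)\ge h_{k-1}(t_k)=f_k(t_k)$. So
$y_k=h_k$ on $[0,t_k]$, and $y_k\ge h_k$ afterwards. By induction $y_n\ge h_n$, and car $n$ passes the
leader's position. Hence there is no plan.

\emph{Changing one car.}
Moving the leader to $h_n(\infty)$ creates a plan. Now fix $m\le n$. We construct ordered guaranteed
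trajectories $z_1,\dots,z_n$, independent of $\eta$, in which only car $m$ has a new initial state. Put
$z_k=h_k$ for $k<m$. For $k\ge m$ we ensure
\begin{equation}\label{eq:gain}
z_k(\infty)<h_k(\infty),\quad\text{and}\quad z_k<h_{k+1}\text{ everywhere if }k<n .
\end{equation}

If $m=1$, take $z_1=h_1-1$. If $m\ge2$, take $z_m=h_m^s$ with $s$ slightly above $t_m$. Then
$z_m\ge z_{m-1}$ by \eqref{eq:touch}. At time $s$, the curve $z_m$ is strictly behind $h_m$ and no faster,
so it stays strictly behind from then on. If $m<n$, then $h_{m+1}-h_m$ has a positive minimum on
$[0,t_m+\varepsilon/2]$, and $z_m\to h_m$ uniformly as $s\downarrow t_m$. This gives \eqref{eq:gain} for
$k=m$.

For $k>m$, let $z_k$ start like $h_k$ but switch to braking slightly before $t_k$. The function
$h_k-z_{k-1}$ is positive and eventually constant, so it has a positive minimum. Hence $z_k\ge z_{k-1}$ if
the switch is close enough to $t_k$. Moreover $z_k\le h_k$, strictly from $t_k$ on. If $k<n$, then
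$h_k<h_{k+1}$ except at $t_{k+1}>t_k$. So \eqref{eq:gain} holds for $k$.

Each of the $n$ choices of $m$ yields a positive number $h_n(\infty)-z_n(\infty)$. Any $\eta$ below all of
them completes the construction.\qed
\end{proof}

An ungraded lane still has a safe pairwise envelope. Replacing $b_k$ by $\min_{j\ge k}b_j$ and $a_k$ by
$\min_{i\le k}a_i$ makes it graded, so parts (a) and (b) of Theorem~\ref{thm:main} apply to the reduced
limits. Only optimality is lost.

\section{The Gap Between Exact and Deployable Envelopes}
On a graded lane, two-car reasoning decides safety exactly, provided that it is applied to all pairs. How
much road this saves depends on the actuators. Consider identical cars at $V=40$\,m/s with $a=A=B=5$ and
$b=3$. Applying \eqref{eq:ptp} to every pair of neighbours requires more than $106$\,m of initial free
distance in every gap. The condition $\pairs_\delta$ requires that distance only once, behind the leader,
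plus $\delta$ per gap. For $T=0.1$\,s, Theorem~\ref{thm:margin} gives $\delta=1.6$\,m for held actuators and
$\delta<54$\,m for discrete ones. For $T=1$\,s, as in the case study, both margins exceed $106$\,m. Their
orders are optimal, but we have not determined the best constants. Our envelope also relies on exact state
information and a joint check of the proposed actions. Finding the exact envelope under sensor errors or
limited communication is left open.

\end{document}
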